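\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\SI}{\mathrm{SI}}
\newcommand{\RI}{\mathrm{RI}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short proof that gradient flow finds flat minima\\ of deep linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marion and Chizat showed that the least sharpness among the minimizers of a deep linear network for univariate regression grows linearly with depth, and that gradient flow attains it up to a factor independent of width and depth. We give a short, self-contained proof of the whole result, convergence included, for both of their initializations. For small-scale initialization, one inequality on the norms of the layers gives convergence as well as flatness, with no analysis of singular vectors. For residual initialization, we cut the network into a bounded number of blocks and stop each product of random matrices when it moves away from the identity. The probabilistic part then reduces to one Gaussian tail bound and a union bound. All constants are explicit, and the hypotheses are weaker than the original ones.
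\end{abstract}

\section{Introduction}

The sharpness $S(\cW)$ of a network with parameters $\cW$ is the top eigenvalue of the Hessian of its risk. It determines the learning rates for which a minimizer is stable under gradient descent \citep[see, e.g.,][]{cohen}. One would therefore like to know the least sharpness $S_{\min}$ of a global minimizer, and how close training comes to it.

\citet{mc} answered both questions for the network $x\mapsto p^\top W_L\cdots W_1x$, where the vector $p$ is fixed and the matrices follow the gradient flow of the mean squared error $R^L$. Let $\hat\Sigma$ be the data covariance matrix, $\Lambda$ its largest eigenvalue and $\lambda$ its smallest nonzero one. Let $w^\star\neq0$ be the least-squares solution of minimal norm and $R_{\min}$ its risk. Set
\[
a=\frac{w^{\star\top}\hat\Sigma w^\star}{\|w^\star\|^2},\qquad
\Gamma=\|w^\star\|^{2-\frac2L}\|p\|^{\frac2L},\qquad
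\delta=\sum_{k=1}^{L-1}\|W_kW_k^\top-W_{k+1}^\top W_{k+1}\|,
\]
where $\|\cdot\|$ is the Euclidean or operator norm. The imbalance $\delta$ is constant along the flow. Their main result, which comprises their Theorems 1--4 and Corollaries 2--3, reads as follows.

\begin{theorem}[Marion and Chizat]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] $2La\Gamma\le S_{\min}\le2\Gamma\sqrt{(2L-1)\Lambda^2+(L-1)^2a^2}$. Moreover, every minimizer satisfies
$S(\cW)\ge2a\|w^\star\|\sqrt\Gamma\sum_k\|W_k\|_F^{-1}$.

\item[(ii)] Let $p=1$, and suppose that $R^L(\cW(0))\le R^L(0)$ and $\nabla R^L(\cW(0))\ne0$. Then, for some $\mu>0$, the Polyak--\L ojasiewicz (PL) inequality $\|\nabla R^L\|^2\ge\mu(R^L-R_{\min})$ holds at all times $t\ge1$, and the flow converges to a minimizer $\cW^{\SI}$. Suppose also that $\hat\Sigma$ is invertible, $\|w^\star\|\ge1$ and $32L\sqrt\varepsilon\le1$, where $\varepsilon=3\max_k\|W_k(0)\|_F^2+2\delta$. Then
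\[
S(\cW^{\SI})\le4\,\frac\Lambda\lambda\,S_{\min}.
\]

\item[(iii)] Let $W_k(0)=I+\frac{s}{\sqrt{Ld}}N_k$, where the $N_k\in\R^{d\times d}$ have independent standard Gaussian entries. There are $C,C_1,\dots,C_5>0$, depending only on $s$, such that the following holds with probability at least $1-16e^{-C_3d}$ when $L\ge C_1$ and $d\ge C_2$. If $R^L(\cW(0))-R_{\min}\le C_4\lambda^2\|p\|^2/\Lambda$, the flow converges to a minimizer $\cW^{\RI}$ with $\|W_k^{\RI}-W_k(0)\|_F\le C_5/L$ for all $k$. If $\hat\Sigma$ is also invertible, then
\[
S(\cW^{\RI})\le C\,\frac\Lambda\lambda\,S_{\min}.
\]
\end{enumerate}
\end{theorem}

\textbf{We give a simpler proof of all of Theorem~\ref{thm:main}.} Beyond elementary analysis and probability, the only result we import is the volume bound on the size of a net of the sphere.

We compute the sharpness of a minimizer once, from the Gauss--Newton form of the Hessian. This replaces the gradient expansions carried out in each of the three parts of the original proof. Part (i) then takes a few lines. The idea behind it is not ours: it is the AM--GM argument of \citet{mm}, applied to a rank-one test direction as in \citet{fang}, who go on to determine $S_{\min}$ exactly. The bounds in (i) need neither the Kronecker products of the former nor the minimax step of the latter. Our main simplifications concern the dynamics, which take up most of the original proof.

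\paragraph{Small-scale initialization.}
Adapting work of \citet{jt} on classification, Marion and Chizat show that the layers are nearly of rank one and have nearly aligned singular vectors. They derive the PL inequality by a case distinction and a recursion on angles. A second perturbation argument then bounds the norms of the trained layers.

\textbf{All of these steps can be replaced by the inequality} $\|W_k\|^2\le\|W_L\cdots W_1\|^{2/L}+2\delta$. Bounds of this type were used by \citet{bah} and \citet{nrt} to keep trajectories bounded. \citet[Section 4]{fang} state this one at global minimizers, with $\delta$ replaced by $L-1$ times its largest term. They use it to describe, as the initialization scale vanishes, the sharpness of a minimizer that the flow is assumed to reach. We observe that the same inequality, applied along the trajectory, gives the PL inequality in one line. It thus also proves that a minimizer is reached.

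\paragraph{Residual initialization.}
The difficulty here is to bound the singular values of all the products $W_k(0)\cdots W_1(0)$ from both sides, uniformly in $L$ and $d$. The original argument, the only one we know of for this statement, follows the logarithm of the norm of an activation through the layers. It involves $\chi^2$ tail bounds, Doob's inequality, a truncation, two different nets and the comparison of five error terms.

We show instead that \textbf{over a small fixed fraction of the depth, the product stays within $1/2$ of the identity}. This controls the largest and the smallest singular value together. It is also easier to prove, since the deviation from the identity is a martingale with conditionally Gaussian increments. Convergence then follows from the usual exit-time argument \citep{zou,sander,mc}.

\paragraph{Organization of the paper.}
Section~\ref{sec:setting} fixes the notation. Sections~\ref{sec:min}, \ref{sec:small} and~\ref{sec:res} state explicit versions of parts (i), (ii) and (iii), and explain the ideas. The complete proofs are in the Appendix.

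\section{Setting}\label{sec:setting}

\paragraph{Model.}
The parameters are $\cW=(W_1,\dots,W_L)$, with $W_k\in\R^{d_k\times d_{k-1}}$, $d_0=d$ and $\|\cW\|^2=\sum_k\|W_k\|_F^2$. The vector $p\in\R^{d_L}$ is fixed and nonzero. For $0\le k\le L$, define the forward matrices and backward vectors
\[
A_k=W_k\cdots W_1,\qquad b_k=W_{k+1}^\top\cdots W_L^\top p,
\]
with $A_0=I$ and $b_L=p$. The network implements the regressor $w=b_0$. Given $X\in\R^{n\times d}$ and $y\in\R^n$, let $\hat\Sigma=\frac1nX^\top X$. By the normal equations, the risk is
\begin{equation}\label{eq:risk}
R^L(\cW)=\frac1n\|y-Xw\|^2=R_{\min}+\|\hat\Sigma^{1/2}(w-w^\star)\|^2 .
\end{equation}
Minimizers are always global, and they are characterized by $\hat\Sigma w=\hat\Sigma w^\star$. Since $w^\star$ lies in the range of $\hat\Sigma$, we have $\lambda\le a\le\Lambda$.

\paragraph{Gradient flow.}
For any $z\in\R^d$ and $1\le k\le L$,
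\begin{equation}\label{eq:pair}
\langle w,z\rangle=\langle b_k,A_kz\rangle=b_k^\top W_kA_{k-1}z,
\qquad\text{so}\qquad
\nabla_k\langle w,z\rangle=b_k(A_{k-1}z)^\top,
\end{equation}
where $\nabla_k$ is the gradient with respect to $W_k$. Gradient flow is therefore
\begin{equation}\label{eq:flow}
\dot W_k=-\nabla_kR^L=-b_k(A_{k-1}g)^\top,\qquad g:=2\hat\Sigma(w-w^\star).
\end{equation}
It exists for all times: since $\frac{d}{dt}R^L=-\|\dot\cW\|^2$, its length up to time $t$ is at most $\sqrt{tR^L(\cW(0))}$.

\section{Bounds on the minimal sharpness}\label{sec:min}

All our sharpness estimates come from the following known formula \citep{mm,fang}, proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:hess}
At every minimizer,
\[
S(\cW)=2\max_{\|v\|=1}\sum_{k=1}^L\|b_k\|^2\|A_{k-1}\hat\Sigma^{1/2}v\|^2\le2\Lambda\sum_{k=1}^L\|b_k\|^2\|A_{k-1}\|^2 .
\]
\end{lemma}

In the product of the $L$ terms of the first sum, each $b_k$ with $k<L$ can be paired with $A_k$. By \eqref{eq:pair}, each pair is bounded below independently of the factorization, and AM--GM does the rest. For the upper bound we evaluate the formula on a network with rank-one layers.

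\begin{theorem}\label{thm:min}
We have $2La\Gamma\le S_{\min}\le2\Gamma\big(\Lambda+(L-1)a\big)$, and every minimizer satisfies
\[
S(\cW)\ge2a\|w^\star\|\sqrt\Gamma\,\sum_{k=1}^L\|W_k\|^{-1}.
\]
\end{theorem}

This implies Theorem~\ref{thm:main}(i). Indeed, $\|W_k\|\le\|W_k\|_F$, and $a\le\Lambda$ gives $(\Lambda+(L-1)a)^2\le(2L-1)\Lambda^2+(L-1)^2a^2$.

\section{Gradient flow from a small initialization}\label{sec:small}

In this section $d_L=1$ and $p=1$. Consider the factors $\|b_{k-1}\|^2/\|b_k\|^2$ by which the layers amplify the backward vector. The factor of the last layer is $\|W_L\|^2$, and the product of all the factors is $\|w\|^2$. By Cauchy--Schwarz, a factor can fall below the previous one by at most the imbalance between the two layers. This gives the inequality announced in the introduction.

\begin{lemma}\label{lem:norm}
For all parameters $\cW$ and all $k$, we have $\|W_k\|^2\le\|w\|^{2/L}+2\delta$.
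\end{lemma}

We use it twice. During training, it prevents $W_1$ from carrying all of the norm of $w=W_1^\top b_1$. Hence $b_1$ stays away from zero, which is enough for the PL inequality. At the limit, it bounds every term in Lemma~\ref{lem:hess}.

\begin{theorem}\label{thm:small}
Suppose that $R^L(\cW(0))\le R^L(0)$ and $\nabla R^L(\cW(0))\ne0$. Then a PL inequality holds for $t\ge1$, and the flow converges to a minimizer $\cW^{\SI}$. If $\hat\Sigma$ is invertible, then
\[
\frac{S(\cW^{\SI})}{S_{\min}}\le\Big(1+\frac{2\delta}{\|w^\star\|^{2/L}}\Big)^{L-1}\frac\Lambda a .
\]
\end{theorem}

If $\|w^\star\|\ge1$, the right-hand side is at most $e^{2L\delta}\Lambda/\lambda$, so $2L\delta\le1$ is enough for the constant $4$. This proves Theorem~\ref{thm:main}(ii), whose hypotheses give $2L\delta\le L\varepsilon\le1/1024$. Under those hypotheses, $4$ can even be replaced by $1.001$.

\section{Gradient flow from a residual initialization}\label{sec:res}

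In this section all widths equal $d$, and $W_k(0)=I+\frac{s}{\sqrt{Ld}}N_k$ as in Theorem~\ref{thm:main}(iii). Let $P_k=W_k(0)\cdots W_1(0)$, with $P_0=I$, and set
\[
B=\lfloor800s^2\rfloor+1,\qquad\kappa=2\cdot4^B .
\]

\begin{lemma}\label{lem:random}
If $L\ge B$, then with probability at least $1-Be^{-d}$, the singular values of all the $P_k$ lie in $[2^{-B},2^B]$.
\end{lemma}

We split the layers into $B$ blocks. In each block, we stop the running product when its distance to $I$ first exceeds $1/2$, as in the usual localization of a stochastic differential equation. Until then the increments have small conditional variance. The textbook net argument for the norm of a random matrix \citep[Section 4.4]{vershynin} therefore applies to the stopped product, and shows that stopping is unlikely.

The rest is deterministic. In the frames given by the $P_k$, the initial layers become identity matrices. Changes of order $1/L$ in each layer therefore keep all products well conditioned, and a small initial risk does not let the flow travel further.

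\begin{theorem}\label{thm:res}
On the event of Lemma~\ref{lem:random}, suppose that
\[
R^L(\cW(0))-R_{\min}\le\frac{\lambda\|p\|^2}{4\kappa^{14}} .
\]
Then the flow converges to a minimizer $\cW^{\RI}$ with $\|W_k^{\RI}-W_k(0)\|_F\le1/(\kappa L)$ for all $k$. If $\hat\Sigma$ is invertible, then $S(\cW^{\RI})/S_{\min}\le\kappa^6\Lambda/a$.
\end{theorem}

Since $\lambda^2/\Lambda\le\lambda\le a$, Theorem~\ref{thm:main}(iii) follows with
\[
C_1=B,\quad C_2=1+2\ln B,\quad C_3=\tfrac12,\quad C_4=\tfrac14\kappa^{-14},\quad C_5=\kappa^{-1},\quad C=\kappa^6 .
\]
The factor $\lambda/\Lambda$ in the original condition on the initial risk is thus unnecessary.

\section{Conclusion}

The implicit regularization of Theorem~\ref{thm:main} rests on three short facts: the Gauss--Newton formula, a Cauchy--Schwarz inequality between consecutive layers, and a tail bound for a stopped product. Marion and Chizat prove further statements along the way, notably the alignment of singular vectors and a family of tail bounds for the $P_k$. These have their own interest. Our proof bypasses them and does not reprove them.

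\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\paragraph{Organization of the Appendix.}
Appendix~\ref{app:tech} proves two standard facts. Appendix~\ref{app:proofs} proves the other statements in their order of appearance. Appendix~\ref{app:related} completes the discussion of the literature.

\section{Technical lemmas}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:hess}]
Let $J$ be the Jacobian of $\cW\mapsto w$. At a minimizer, the vector $\hat\Sigma^{1/2}(w-w^\star)$ in \eqref{eq:risk} vanishes, so the Hessian is $2J^\top\hat\Sigma J$. Hence $S(\cW)=2\|J^\top\hat\Sigma^{1/2}\|^2$. It remains to note that $\|J^\top z\|^2=\sum_k\|b_k\|^2\|A_{k-1}z\|^2$ by \eqref{eq:pair}.
\end{proof}

The second fact is the classical argument of Polyak and \L ojasiewicz. Write $\rho(t)=\sqrt{R^L(\cW(t))-R_{\min}}$.

\begin{lemma}\label{lem:pl}
Suppose that $\|\nabla R^L\|\ge c\|g\|$ along the flow on $[t_0,T)$, for some $c>0$. Then the PL inequality holds there with $\mu=4\lambda c^2$, and
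\[
\int_{t_0}^T\|\nabla R^L\|\,dt\le\frac{\rho(t_0)}{c\sqrt\lambda}.
\]
If $T=\infty$, the flow converges to a minimizer.
\end{lemma}

\begin{proof}
Since $\hat\Sigma^2\succeq\lambda\hat\Sigma$, we have $\|g\|\ge2\sqrt\lambda\,\rho$, which gives the PL inequality. As long as $\rho>0$,
\[
-2\rho\dot\rho=\|\nabla R^L\|^2\ge2c\sqrt\lambda\,\rho\,\|\nabla R^L\|,
\]
and the flow is stationary once $\rho=0$. Dividing by $2\rho$ and integrating gives the bound. If $T=\infty$, the trajectory has finite length and so converges. Its limit is a minimizer because $\rho(t)^2\le\rho(t_0)^2e^{-\mu(t-t_0)}$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:min}}

\paragraph{Lower bounds.}
Let $u_0=w^\star/\|w^\star\|$. At a minimizer, apply Lemma~\ref{lem:hess} with the unit vector $v=\hat\Sigma^{1/2}u_0/\sqrt a$. This gives
\[
S(\cW)\ge2\sum_{k=1}^L\alpha_k^2,\qquad\text{where}\quad\alpha_k=\|b_k\|\|A_{k-1}z\|,\quad z=\hat\Sigma u_0/\sqrt a .
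\]
We have $\|z\|\ge\langle u_0,z\rangle=\sqrt a$. Also $\langle w,z\rangle=\sqrt a\|w^\star\|$, because $\hat\Sigma w=\hat\Sigma w^\star$. By \eqref{eq:pair} and Cauchy--Schwarz,
\[
\prod_{k=1}^L\alpha_k=\|p\|\|z\|\prod_{k=1}^{L-1}\|b_k\|\|A_kz\|\ge\|p\|\sqrt a\,\big(\sqrt a\|w^\star\|\big)^{L-1}=(a\Gamma)^{L/2}.
\]
The AM--GM inequality yields $S(\cW)\ge2La\Gamma$.

Equation \eqref{eq:pair} also gives $\alpha_k\|W_k\|\ge\sqrt a\|w^\star\|$, so
\[
S(\cW)\ge\frac2L\Big(\sum_k\alpha_k\Big)^2\ge\frac{2a\|w^\star\|^2}{L}\Big(\sum_k\|W_k\|^{-1}\Big)^2 .
\]
The geometric mean of these two lower bounds is the last claim of the theorem.

\paragraph{Upper bound.}
Choose unit vectors $u_k\in\R^{d_k}$ for $1\le k\le L$, with $u_L=p/\|p\|$. Set $W_k=\gamma u_ku_{k-1}^\top$, where $\gamma=(\|w^\star\|/\|p\|)^{1/L}$. Then $b_k=\gamma^{L-k}\|p\|u_k$, so $w=w^\star$, and $A_k=\gamma^ku_ku_0^\top$ for $k\ge1$. Since $\gamma^{2L-2}\|p\|^2=\Gamma$, Lemma~\ref{lem:hess} gives
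\[
S(\cW)=2\Gamma\max_{\|v\|=1}\Big(\|\hat\Sigma^{1/2}v\|^2+(L-1)\langle\hat\Sigma^{1/2}u_0,v\rangle^2\Big)\le2\Gamma\big(\Lambda+(L-1)a\big).
\]

\subsection{Proof of Lemma~\ref{lem:norm}}

Let $D_k=W_kW_k^\top-W_{k+1}^\top W_{k+1}$. The triangle inequality gives $\|W_k\|^2\le\|W_{k+1}\|^2+\|D_k\|$, hence $\|W_k\|^2\le\|W_L\|^2+\delta$. It is thus enough to show that $\|W_L\|^2-\delta\le\|w\|^{2/L}$, and we may assume that the left-hand side is positive.

When $b_k\ne0$, let $r_k=\|b_{k-1}\|^2/\|b_k\|^2$. Since $W_L$ is a row and $b_L=1$, we have $r_L=\|W_L\|^2$. For $k<L$,
\[
\|b_k\|^2=\langle b_{k+1},W_{k+1}b_k\rangle\le\|b_{k+1}\|\|W_{k+1}b_k\|.
\]
So if $b_k\neq0$, then
\[
r_k=\frac{b_k^\top W_kW_k^\top b_k}{\|b_k\|^2}\ge\frac{\|W_{k+1}b_k\|^2}{\|b_k\|^2}-\|D_k\|\ge r_{k+1}-\|D_k\|.
\]
By downward induction, every $r_k$ is defined and is at least $\|W_L\|^2-\delta>0$. Therefore $\|w\|^2=r_1\cdots r_L\ge(\|W_L\|^2-\delta)^L$.

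\subsection{Proof of Theorem~\ref{thm:small}}

By \eqref{eq:flow}, $\dot W_kW_k^\top=-b_k(A_kg)^\top=W_{k+1}^\top\dot W_{k+1}$. Adding the transposed identity gives the well-known conservation law $\dot D_k=0$ \citep{ach,du}. In particular, $\delta$ is constant.

\paragraph{Convergence.}
As in \citet{mc}, the hypotheses give $R^L(\cW(t))\le R^L(\cW(1))<R^L(0)$ for $t\ge1$. The risk is a continuous function of $w$, so there is $\eta>0$ such that $\|w(t)\|\ge\eta$ for all $t\ge1$. Since $w=W_1^\top b_1$, Lemma~\ref{lem:norm} gives
\[
\|b_1\|^2\ge\frac{\|w\|^2}{\|w\|^{2/L}+2\delta}\ge\frac{\eta^2}{\eta^{2/L}+2\delta}=:c^2,
\]
because the middle term is nondecreasing in $\|w\|$. Thus $\|\nabla R^L\|\ge\|\nabla_1R^L\|_F=\|b_1\|\|g\|\ge c\|g\|$ on $[1,\infty)$, and Lemma~\ref{lem:pl} applies.

\paragraph{Sharpness.}
If $\hat\Sigma$ is invertible, then $w=w^\star$ at the limit. Each $\|b_k\|\|A_{k-1}\|$ is at most a product of $L-1$ layer norms, so Lemmas~\ref{lem:hess} and~\ref{lem:norm} give
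\[
S(\cW^{\SI})\le2L\Lambda\big(\|w^\star\|^{2/L}+2\delta\big)^{L-1}.
\]
Divide by the bound $S_{\min}\ge2La\|w^\star\|^{2(L-1)/L}$ of Theorem~\ref{thm:min}.

\subsection{Proof of Lemma~\ref{lem:random}}

Split the layers into $B$ consecutive blocks, each of length at most $\lceil L/B\rceil\le2L/B$. Fix a block and write its initial layers as $I+G_1,\dots,I+G_m$. The entries of the $G_j$ have variance $s^2/(Ld)$, and $ms^2/L\le1/400$ by the choice of $B$. Let $Q_0=I$ and $Q_j=(I+G_j)Q_{j-1}$. Call the block \emph{bad} if $\|Q_j-I\|>1/2$ for some $j\le m$. Let $\tau$ be the first such $j$, with $\tau=m$ if there is none. The block is bad exactly when $\|Z\|>1/2$, where
\[
Z=Q_\tau-I=\sum_{j=1}^m\mathbf 1_{\{j\le\tau\}}\,G_jQ_{j-1}.
\]

Fix unit vectors $u,v$. The event $\{j\le\tau\}$ is determined by $G_1,\dots,G_{j-1}$, and $\|Q_{j-1}\|\le3/2$ on this event. Conditionally on these matrices, the $j$th term of $u^\top Zv$ is therefore a centered Gaussian variable of variance at most $9s^2/(4Ld)$. These $m$ bounds add up to at most $V:=9/(1600d)$. Successive conditioning gives $\mathbb E\exp(\xi u^\top Zv)\le\exp(\xi^2V/2)$ for all $\xi\in\R$. By Markov's inequality with $\xi=1/(4V)$,
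\[
\mathbb P(u^\top Zv>1/4)\le e^{-1/(32V)}=e^{-50d/9}.
\]

The unit sphere of $\R^d$ has a $1/4$-net $\cN$ with at most $9^d$ points \citep[Corollary 4.2.13]{vershynin}. Replacing the top singular vectors of $Z$ by their nearest points in $\cN$ changes $u^\top Zv$ by at most $\|Z\|/2$. Hence $\|Z\|\le2\max_{u,v\in\cN}u^\top Zv$, and the block is bad with probability at most $81^de^{-50d/9}\le e^{-d}$.

With probability at least $1-Be^{-d}$, no block is bad. Each $P_k$ is then a product of at most $B$ matrices whose singular values lie in $[1/2,3/2]$, which proves the lemma.

\subsection{Proof of Theorem~\ref{thm:res}}

\paragraph{Products near the initialization.}
Let $\cB$ be the set of parameters such that $\|W_k-W_k(0)\|_F\le1/(\kappa L)$ for all $k$. For $\cW\in\cB$, let $F_k=P_k^{-1}(W_k-W_k(0))P_{k-1}$. Then $\|F_k\|\le4^B/(\kappa L)=1/(2L)$ and $W_k=P_k(I+F_k)P_{k-1}^{-1}$. Products telescope:
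\[
W_k\cdots W_{j+1}=P_k\,(I+F_k)\cdots(I+F_{j+1})\,P_j^{-1}.
\]
The singular values of the middle product lie between $(1-\frac1{2L})^L\ge\frac12$ and $(1+\frac1{2L})^L\le2$. Thus, on $\cB$,
\begin{equation}\label{eq:cond}
\text{every product of consecutive layers has its singular values in }[1/\kappa,\kappa].
\end{equation}

\paragraph{Convergence.}
By \eqref{eq:flow} and \eqref{eq:cond}, each $\|\nabla_kR^L\|_F$ lies between $\kappa^{-2}\|p\|\|g\|$ and $\kappa^2\|p\|\|g\|$ on $\cB$. Consequently,
\[
\|\nabla R^L\|\ge\frac{\sqrt L\,\|p\|}{\kappa^2}\,\|g\|
\qquad\text{and}\qquad
\|\nabla_kR^L\|_F\le\frac{\kappa^4}{\sqrt L}\,\|\nabla R^L\| .
\]
Let $T$ be the exit time of the flow from $\cB$. For $t<T$, Lemma~\ref{lem:pl} and the hypothesis on the initial risk give
\[
\|W_k(t)-W_k(0)\|_F\le\frac{\kappa^4}{\sqrt L}\int_0^T\|\nabla R^L\|\le\frac{\kappa^6\rho(0)}{L\sqrt\lambda\,\|p\|}\le\frac1{2\kappa L}.
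\]
This is half the radius of $\cB$, so $T=\infty$ by continuity. By Lemma~\ref{lem:pl}, the flow converges to a minimizer $\cW^{\RI}\in\cB$.

\paragraph{Sharpness.}
Lemma~\ref{lem:hess} and \eqref{eq:cond} give $S(\cW^{\RI})\le2L\Lambda\kappa^4\|p\|^2$. If $\hat\Sigma$ is invertible, then $w^\star=A_L^\top p$ at the limit. Hence $\|w^\star\|\ge\|p\|/\kappa$ by \eqref{eq:cond}, and $\Gamma\ge\|p\|^2/\kappa^2$. Theorem~\ref{thm:min} now gives $S_{\min}\ge2La\|p\|^2/\kappa^2$, so $S(\cW^{\RI})/S_{\min}\le\kappa^6\Lambda/a$.

\section{Additional related work}\label{app:related}

\paragraph{Exact sharpness.}
\citet{kp} compute the sharpness of every minimizer in deep matrix factorization. \citet{fang} compute $S_{\min}$ and the sharpness of balanced minimizers for any number of outputs. On these quantities their results are finer than Theorem~\ref{thm:min}, and the bound $2\Gamma(\Lambda+(L-1)a)$ is implicit in their Corollary 9. They also note that the gains of a balanced minimizer are monotone across layers, which corresponds to the case $\delta=0$ of the recursion proving Lemma~\ref{lem:norm}. Our comparison is with their main text. Their appendix may prove the layer-norm bound in the same way, and we claim no priority for that lemma.

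\paragraph{Other convergence results.}
\citet{acgh} prove convergence from nearly balanced initializations with a deficiency margin. \citet{min} derive rates from the spectra of the imbalance matrices, and \citet{almamun} show that one of those bounds is optimal. \citet{zp} treat linear residual networks with $1/L$ scaling, assuming a bound on the residual branches throughout training. In that scaling the products can be bounded layer by layer. In the $1/\sqrt L$ scaling, doing so loses a factor exponential in $\sqrt L$, which is why Lemma~\ref{lem:random} is needed.

\end{document}
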